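# Valid synthetic minority data need not be redundant: an exact parent law and an optimal interpolator

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interpolating oversampler builds each synthetic point from a few real minority points, its parents. Hassanat, Tarawneh and Altarawneh argue that such points are valid only where the classes separate, and that there they add nothing. We ask what a parent is worth, and determine the answer up to constants for the nearest-neighbour rule. Suppose a smooth boundary separates two classes in $\mathbb R^d$, with $n$ minority and $N$ majority examples. Then interpolation from $m$ parents is worth $\min(N,n^{\omega_m})$ real minority examples, where

$$\omega_m=\frac{2d}{d+1}\left(1-\binom{d-1}{m}\Big/\binom{2d}{m}\right).$$

An explicit generator attains this value with validity tending to one. When the majority is abundant, no $m$-parent interpolator does better, even one that knows the population. Class weights and thresholds generically leave the effective sample size at $n$. Under strong imbalance, ordinary SMOTE with $\sqrt n$ neighbours attains the two-parent ceiling. Discarding every synthetic point that fails a nearest-neighbour validity vote removes the whole gain in rate.

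## 1 Introduction

A factory screens castings for a rare defect. A few process readings determine the defect, so the classes do not overlap, but the records contain very few defective castings. The engineers interpolate between those records with SMOTE [2] and audit the result against withheld data. Almost every synthetic point passes. Have they gained anything?

Hassanat, Tarawneh and Altarawneh [1] would say no. They ask two things of a generator $G$. Its validity $V(G)$, the probability that a synthetic point really is minority, must approach one. Its information gain $I(G)$, measured against the best of no resampling, class weighting and threshold moving, must be positive. They argue that interpolation cannot meet both demands: overlap makes it invalid, and under separation the plain classifier already succeeds.

A classifier that succeeds in the limit still errs at some rate. On separable data its errors lie in a thin layer that the minority sample has not reached. Chords between minority points reach further into that layer than the points themselves, and triangles further still. This raises a quantitative question: *how much information gain can valid synthetic data carry, as a function of its number of parents?*

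*What "worth" means.* As in the definition of $I(G)$, we fix the learner, here the nearest-neighbour rule (1-NN). With $n$ real minority points its balanced error has order $n^{-1/d}$. An augmented sample is worth $n'$ real examples if it brings that error to order $(n')^{-1/d}$.

Existing analyses of SMOTE mainly bound its cost. Sakho et al. [3] show that default SMOTE nearly copies its seeds and that its density vanishes at the edge of the support. In the risk bounds of Ahmad et al. [4] and of Xia and Klusowski [5], interpolation contributes an extra error term. Ma et al. [6] prove ranking gains under misspecification, but those come from the change in class balance, which a class weight also supplies. Closest to our question, Kachan et al. [7] propose sampling from simplices, and argue by example and experiment that more parents bring synthetic points nearer the class boundary. Nearest-line and local-convex-distance classifiers [8, 9] rest on a similar idea.

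In stochastic geometry, the two ends of our scale are known. Sample points resolve a region at scale $n^{-1/d}$. Their convex hull resolves a smooth convex body at scale $n^{-2/(d+1)}$ [10], and local convex hulls extend hull methods to non-convex sets [11, 12]. Covering by the full affine flats that a sample spans was studied recently [13]. Those flats extend beyond their parents, whereas an interpolator must stay between them. To our knowledge, the rates for $1<m<d$ are new.

Our contributions: **(i)** the exact scale at which $m$-parent points resolve any smooth region (§2); **(ii)** a valid generator that turns this scale into a gain in error and in ranking, with a matching lower bound on the error (§3); **(iii)** optimality of SMOTE with $\sqrt n$ neighbours, and a proof that filtering by the validity vote destroys the gain (§4).

## 2 The parent law

**The exponent.** Let $H_m$ be the set of convex combinations of at most $m$ minority points. Theorem 1 shows that the expected distance to $H_m$, at the hardest points of the minority region, has exact order $\delta=n^{-\omega_m/d}$. The region need not be convex or connected.

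| parents $m$ | $d=2$ | $d=3$ | $d=10$ | $d\to\infty$ |
|---|---|---|---|---|
| 1 (copying) | 1 | 1 | 1 | 1 |
| 2 (SMOTE) | 4/3 | 7/5 | 28/19 | 3/2 |
| 3 | 4/3 | 3/2 | 32/19 | 7/4 |
| $d$ or more | 4/3 | 3/2 | 20/11 | 2 |

*Table 1. The exponent $\omega_m$. Each added parent closes more than half of the remaining gap, and exactly $d$ parents are needed to close it.*

**The best parents have unequal weights.** A rough calculation for $m=2$ shows the mechanism. To come within $\delta$ of a boundary point, take a first parent at depth about $\delta$ and sideways offset $a$. One exists when $na^{d-1}\delta\approx1$.

A second parent at offset $b\gg a$ on the opposite side needs only weight $a/b$, so its position can be $b/a$ times less accurate. One exists when $nb(\delta b/a)^{d-1}\approx1$. Curvature forces that parent to depth $b^2$, which limits us to $ab\approx\delta$. The three relations give
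$$\omega_2=\frac{3d-2}{2d-1}.$$
Weights bounded away from zero give at most $4/3$.

**Both directions of the proof.** Lemma U repeats this step, each new parent correcting the residual left by the earlier ones. Lemma L shows that no other choice does better. If a successful combination had a lighter parent than this scheme allows, dropping its light parents would leave a smaller family that is improbably accurate.

## 3 Information a threshold cannot add

**A generator that meets both demands.** The generator $G_m$ (Methods) keeps one interpolated point of small spread in each cell of a grid. Put $h=\min(N,n^{\omega_m})^{-1/d}$. By Theorem 2, its balanced error has order $h$ and its ranking loss $1-\mathrm{AUC}$ is $O(h^2)$. Its validity tends to one, and the withheld-data invalidity estimate $\mathrm{ER}_{\rm split}$ of [1] tends to zero. If the minority region is convex, every point it emits is valid.

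Thus for $N\le n^{\omega_m}$, synthetic balancing matches the error of a real balanced sample up to a constant. Beyond that point the number of parents limits every interpolator.

**The baselines stay behind.** We give the baselines more freedom than [1] does. They may choose the class weight, the threshold and the number of neighbours, up to a small fixed fraction of $N$, after seeing the true test error. Provided the class density ratio varies along the boundary, their error is still at least $cn^{-1/d}$ and their ranking loss at least $cn^{-2/d}$ (Proposition 1).

So for $m\ge2$ the expected information gain is positive once $n$ and $N/n$ exceed constants. This includes fixed class priors. When the imbalance grows polynomially, so does the factor gained.

## 4 Two consequences for existing methods

**Generator-side: SMOTE can reach the ceiling.** With $K=\lceil\sqrt n\rceil$ neighbours and strong enough imbalance, ordinary SMOTE run to balance attains the optimal two-parent rate (Theorem 3). The same $K$ works in every dimension, and for the $m$-parent version of SMOTE. This value already appears in the tuning grid of [3].

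**Audit-side: the vote should not be used as a filter.** As [1] describes, SMOTEFUNA accepts a candidate only when its nearest real neighbour is minority. Proposition 2 shows that any generator obeying this rule has error at least $cn^{-1/d}$. Voting against a withheld sample of comparable size has the same effect. The points that carry the gain lie where real minority examples are missing, so the vote rejects them even when they are valid.

## 5 Scope and limitations

**The gain is relative to a learner.** Synthetic data adds no Shannon information, and a learner designed to estimate smooth boundaries need not benefit. Our ceiling concerns convex combinations followed by 1-NN. It does not cover generators that extrapolate or add noise.

**The results are asymptotic.** Constants depend on the dimension and the population, and a factor $(N/n)^{1/d}$ is modest when $d$ is large. We report no experiments, and do not treat F1, PR-AUC or overlapping classes. The invalidity floor of [1] and its experiments with logistic regression and boosting are unaffected. What fails is the general claim that valid interpolation must be redundant.

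## 6 Discussion

Interpolation encodes an assumption: the minority region is nearly convex at small scales. A smooth boundary makes that assumption true, and the nearest-neighbour rule does not exploit it unaided. The parent law measures how much of it $m$ parents can pass to the learner. The small fraction of points that the audit flags is essential to this gain, so a low $\mathrm{ER}_{\rm split}$ is a sensible requirement while rejecting each flagged point is not.

## Methods

**The generator $G_m$.** The *spread* of a convex combination $Z=\sum_i\mu_iX_i$ is $\sum_i\mu_i|X_i-Z|^2$. Call $Z$ admissible if it has at most $m$ minority parents and spread at most $h$. Divide $[0,1]^d$ into $\lfloor1/h\rfloor^d\le N$ equal cubes. From each cube that contains an admissible point, emit one, chosen using the minority sample only.

**$m$-parent SMOTE.** Draw a minority seed uniformly. Draw $m-1$ distinct points uniformly from its $K$ nearest minority neighbours, and combine the $m$ points with weights uniform on the simplex. Repeat independently $N-n$ times. For $m=2$ this is SMOTE [2], and for larger $m$ it is a variant of [7].

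**Validity protocol.** Following [1], $\mathrm{ER}_{\rm split}$ runs the generator on half of each class. It reports the fraction of synthetic points whose nearest neighbour in the other half is majority.

---

# Supplementary Information

## A Formal framework

**Setup.** Let $d\ge2$. Let $\Omega\subset(0,1)^d$ be the closure of a nonempty open set with $C^2$ boundary. The minority density $f_1$ lies between two positive constants on $\Omega$ and vanishes elsewhere. The majority density $f_0$ does the same on $[0,1]^d\setminus\Omega$. We observe independent i.i.d. samples of sizes $n$ and $N\ge n$. Validity $V(G)$ is then the fraction of synthetic points in $\Omega$.

Fix $1\le m\le d$ and put
$$\beta_j=\binom{d-1}{j}\Big/\binom{2d}{j},\qquad \omega=\frac{2d}{d+1}(1-\beta_m),\qquad\delta=n^{-\omega/d},\qquad h=\max(N^{-1/d},\delta).$$
Positive constants $c,C$ depend only on $d$ and the population, and $\asymp$ means equality up to such constants. Throughout, $n$ is sufficiently large.

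**Definition 1 (interpolator).** An *$m$-parent interpolator* is any rule that outputs finitely many points of $H_m$. It may be randomized and may use both samples and the population.

**Definition 2 (losses).** Let $D_0(x)$ be the distance from $x$ to the majority sample. Let $D_1(x)$ be the distance to the real and synthetic minority points. The *margin* is $s=D_0-D_1$, and 1-NN predicts minority when $s>0$. The *balanced error* $\mathrm{err}$ is the mean of the two class-conditional error probabilities. AUC refers to the score $s$ unless another score is named, with ties counted as one half.

We use three standard consequences of the setup.

- **(F1)** Each class gives mass $\asymp t^d$ to a ball of radius $t\le\sqrt d$ centred in its support. The layer within distance $b$ of $\partial\Omega$ has volume at most $Cb$. Its intersection with a ball of radius $r$ has volume at most $Cr^{d-1}b$.
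- **(F2)** For some $r_0>0$, every point of $\Omega$ lies on the surface of a ball of radius $r_0$ contained in $\Omega$.
- **(F3)** A smooth truncation of the signed distance gives a $C^2$ function $\phi$ on $[0,1]^d$, positive inside $\Omega$ and negative outside, with $|\phi|\asymp\operatorname{dist}(\cdot,\partial\Omega)$.

Taylor expansion of $\phi$ at a convex combination $Z=\sum_i\mu_iX_i$ gives
$$\phi(Z)\ \ge\ \sum_i\mu_i\phi(X_i)-C\sum_i\mu_i|X_i-Z|^2.\tag{S1}$$
Quadratic bounds of this kind are standard for local convex hulls [12].

**Lemma B (boundary displacement costs error).** *Suppose a classifier predicts minority where $F>0$ and majority where $F<0$, with $F$ 2-Lipschitz. Then*
$$\mathrm{err}\ge c\int_{\partial\Omega}\min(1,|F(p)|)\,dp.$$

*Proof.* Along the normal at $p$, the sign of $F$ is constant for distance $|F(p)|/2$ in both directions. In one of them the prediction is wrong. Integrate in normal coordinates, whose Jacobian is bounded below in a fixed tubular neighbourhood. ∎

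## B The parent law

**Lemma S (scales).** *For $0<\tau<1$ put $\theta=\tau^{d/\omega-(d+1)/2}$. There are numbers $1=u_0\ge u_1\ge\dots\ge u_m=\sqrt\tau$ such that*
$$u_{j+1}^{\,d-1-j}=\theta\,u_j^{\,2d-j}\qquad(0\le j<m),\tag{S2}$$
$$\sqrt\tau/u_{m-1}=\tau^{d/(\omega(2d-m+1))}\le\tau^{1/4}.\tag{S3}$$

*Proof.* If $m=d$ then $\theta=1$, and we take $u_j=1$ for $j<d$.

If $m<d$, put $u_j=\theta^{e_j}$ with $e_j=(1/\beta_j-1)/(d+1)$. The identity $\beta_{j+1}/\beta_j=(d-1-j)/(2d-j)$ gives $(d-1-j)e_{j+1}=(2d-j)e_j+1$, which is (S2). The definition of $\omega$ gives $\theta=\tau^{1/(2e_m)}$, so $u_m=\sqrt\tau$. Finally, the exponent of $\tau$ in $\sqrt\tau/u_{m-1}$ is
$$\frac12\Big(1-\frac{e_{m-1}}{e_m}\Big)=\frac{1-\beta_m/\beta_{m-1}}{2(1-\beta_m)}=\frac{d}{\omega(2d-m+1)}.$$
This exceeds $1/4$ because $\omega<2$. ∎

**Lemma U (reaching a point).** *There is $C_1\ge1$ with the following property. Let $q\in\Omega$, let $\tau$ be below a small constant, and let $\tau\le t\le\tau^{3/4}$. With probability at least $1-m\exp(-c\,n\tau^{d/\omega}\,t/\tau)$, some convex combination $Z=\sum_i\mu_iX_i$ of $m$ distinct minority points satisfies*
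$$|Z-q|\le C_1t,\qquad\sum_i\mu_i|X_i-q|^2\le C_1\tau,\qquad\max_i|X_i-q|\le C_1\sqrt\tau/u_{m-1}.$$

*Proof.* By (F2), choose coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ centred at $q$ in which $\{|y|^2/r_0\le z\le r_0\}\subset\Omega$. Take $m$ disjoint blocks of $\lfloor n/m\rfloor$ minority points, and put $A=(d+2)^2/r_0$.

*Search regions.* For $j=0,\dots,m-1$ in turn, we look in block $j+1$ for a point
$$X_{j+1}=u_j^{-2}\big(\sqrt\tau\,v_{j+1},\,z_{j+1}\big),\qquad v_{j+1}\in W_j,\quad z_{j+1}\in[At,2At].$$
The set $W_j\subset\mathbb R^{d-1}$ is defined below and depends only on earlier blocks. It lies in the ball of radius $(d+2)u_j$ about the origin and has volume at least $c\,u_j^{\,j}u_{j+1}^{\,d-1-j}$.

By (S3), $t\le\sqrt\tau\,u_j$. Every point of the search region therefore has norm at most $C\sqrt\tau/u_j\le C\tau^{1/4}$. With the choice of $A$, this places the region in $\Omega$. By (S2) its volume is at least
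$$c\,u_j^{-2d}\,\tau^{(d-1)/2}\,t\,u_j^{\,j}u_{j+1}^{\,d-1-j}=c\,\tau^{d/\omega}\,t/\tau.$$
The blocks are independent, so all $m$ searches succeed with the stated probability.

*Choice of $W_j$.* Let $W_0$ be the ball of radius $u_1$, and set $w_1=v_1$. After $j\ge1$ steps we maintain mutually orthogonal vectors $g_2,\dots,g_j,w_j$ with $|g_l|\ge u_{l-1}$ and $|w_j|\le u_j$.

Choose a unit vector $e$, orthogonal to all the $g_l$, with $w_j=|w_j|e$. Let $T$ be the orthogonal complement of $g_2,\dots,g_j,e$ in $\mathbb R^{d-1}$. It has dimension $d-1-j$. Define
$$W_j=\Big\{-\sum_{l=2}^j b_l\frac{g_l}{|g_l|}-\sigma e+\xi\ :\ b_l\in[0,u_j],\ \sigma\in[u_j,2u_j],\ \xi\in T,\ |\xi|\le u_{j+1}\Big\}.$$
This set has the required radius and volume. Given $v_{j+1}\in W_j$, put
$$g_{j+1}=v_{j+1}+\sum_{l=2}^j\frac{b_l}{|g_l|}\,g_l=-\sigma e+\xi,\qquad w_{j+1}=w_j+\frac{\sigma|w_j|}{|g_{j+1}|^2}\,g_{j+1}.\tag{S4}$$
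Then $|g_{j+1}|\ge u_j$, and $w_{j+1}$ is the component of $w_j$ orthogonal to $g_{j+1}$. Orthogonality is preserved, and
$$|w_{j+1}|\le\Big|w_j+\frac{|w_j|}{\sigma}g_{j+1}\Big|=\frac{|w_j||\xi|}{\sigma}\le u_{j+1}.$$

*The weights.* The coefficients $b_l/|g_l|$ and $\sigma|w_j|/|g_{j+1}|^2$ in (S4) lie in $[0,1]$. Hence $w_m=\sum_i a_iv_i$ with $a_1=1$ and $0\le a_i\le C$. Set $\Sigma=\sum_ia_iu_{i-1}^2\ge1$ and $\mu_i=a_iu_{i-1}^2/\Sigma$. Then
$$Z=\Sigma^{-1}\Big(\sqrt\tau\,w_m,\ \sum_ia_iz_i\Big),$$
so $|Z|\le\tau+Ct$. The other two bounds follow from $|X_i|\le C\sqrt\tau/u_{i-1}$. ∎

**Lemma L (no combination reaches further).** *There are $c_1>0$ and a set $\Gamma\subset\partial\Omega$ of positive surface measure such that*
$$\mathbb P\big(\operatorname{dist}(p,H_m)\ge c_1\delta\big)\ge\tfrac12\qquad\text{for all }p\in\Gamma.$$
*For $m=d$, the full convex hull of the minority sample may replace $H_m$.*

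*Proof.* Let $\Delta=\operatorname{diam}\Omega$, and let $\nu(p)$ be the inward normal. Define
$$\Gamma=\{p\in\partial\Omega:\ \Omega\subset \bar B(p+\Delta\nu(p),\Delta)\}.$$
If $o\in\Omega$ and $p$ is a farthest point of $\Omega$ from $o$, then $p\in\Gamma$ and $o=p+t\nu(p)$ for some $t\in[0,\Delta]$. A Lipschitz image of $\Gamma\times[0,\Delta]$ thus contains $\Omega$, so $\Gamma$ has positive measure.

Fix $p\in\Gamma$ and use tangential and normal coordinates $(y,z)$ at $p$. On $\Omega$ we have $|y|^2\le2\Delta z$. Divide $y$ by $\sqrt\delta$ and $z$ by $\delta$, which preserves this inequality. Apply Lemma S with $\tau=\delta$. In the new coordinates, $n$ times the minority density is at most $Cn\delta^{(d+1)/2}=C/\theta$. The cap $\{z\le H\}$ of $\Omega$ has volume at most $CH^{(d+1)/2}$.

If $m=d$ then $\theta=1$. A cap of small constant height is empty with probability at least $1/2$, and the whole convex hull then lies above it.

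Now let $m<d$. Let $E_j$ be the event that some combination of at most $j$ parents has
$$z\le m/j\qquad\text{and}\qquad|y|\le\varepsilon_ju_j.$$
We choose constants $\varepsilon_1,\dots,\varepsilon_m\in(0,1]$ in turn so that
$$\mathbb P\Big(E_j\setminus\bigcup_{i<j}E_i\Big)\le\frac1{2m}.\tag{S5}$$
This suffices: off $E_m$, every point of $H_m$ has $z>\delta$ or $|y|>\varepsilon_m\delta$ in the original coordinates.

*No parent is too light.* On the event in (S5), take a witness with distinct parents $(y_i,z_i)$ and weights $\mu_1\ge\dots\ge\mu_j$, padding with zero weights if necessary. All heights are nonnegative, so $\mu_iz_i\le m$ and $\mu_i|y_i|\le C\sqrt{\mu_i}$.

For $i<j$, the first $i$ weights sum to at least $i/j$. Renormalizing them gives a combination with
$$z\le m/i,\qquad |y|\le m\big(\varepsilon_ju_j+C\sqrt{\mu_{i+1}}\big).$$
Since $E_i$ fails, the last bound exceeds $\varepsilon_iu_i$. Require $\varepsilon_j\le\varepsilon_i/(2m)$ for all $i<j$. Then
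$$\sqrt{\mu_{i+1}}\ge\kappa u_i\qquad(1\le i<j),$$
where $\kappa\in(0,1]$ depends on $\varepsilon_1,\dots,\varepsilon_{j-1}$ but not on $\varepsilon_j$. Require also $\varepsilon_j\le\kappa$.

*Counting witnesses.* For $2\le i\le j$, round $\sqrt{\mu_i}$ up to a power of two, $s_i$. Then $s_i\ge\kappa u_{i-1}\ge\varepsilon_ju_j$. Fix these values. Parent $i\ge2$ lies in the cap of height $4m/s_i^2$. That cap has volume at most $Cs_i^{-(d+1)}$, and on it $|y_i|\le C/s_i$.

Since $\mu_1\ge1/m$, the first parent has $z_1\le m^2$. Its coordinate $y_1$ lies within $m\varepsilon_ju_j$ of the set $-\sum_{i\ge2}[0,ms_i^2]\,y_i$, a sum of segments of lengths at most $Cs_i$. Cut each segment into pieces of length at most $\varepsilon_ju_j$. The possible values of $y_1$ are then covered by $C\prod_{i\ge2}(s_i/(\varepsilon_ju_j))$ balls in $\mathbb R^{d-1}$ of radius $C\varepsilon_ju_j$. So, given the other parents, the first lies in a set of volume at most $C(\varepsilon_ju_j)^{d-j}\prod_{i\ge2}s_i$.

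The expected number of such ordered tuples is therefore at most
$$C\theta^{-j}(\varepsilon_ju_j)^{d-j}\prod_{i=2}^js_i^{-d}.$$
Summing the geometric series over $s_i\ge\kappa u_{i-1}$ bounds the probability in (S5) by
$$C\kappa^{-d(j-1)}\,\varepsilon_j^{\,d-j}\cdot\Big[\theta^{-j}u_j^{\,d-j}\prod_{i=1}^{j-1}u_i^{-d}\Big].$$
Multiplying the first $j$ relations in (S2) shows that the bracket equals one. Since $d-j\ge1$, a small $\varepsilon_j$ gives (S5). ∎

**Theorem 1 (parent law).** $\displaystyle\sup_{q\in\Omega}\mathbb E\operatorname{dist}(q,H_m)\asymp n^{-\omega/d}$.

*Proof.* Lemma L gives the lower bound. Lemma U with $\tau=\delta$ gives $\mathbb P(\operatorname{dist}(q,H_m)>C_1t)\le me^{-ct/\delta}$ for $\delta\le t\le\delta^{3/4}$. Distances are bounded, so integrating gives the upper bound. ∎

*Remark (comparable weights).* Suppose all nonzero weights are bounded below by a constant. The count in Lemma L, at scale $\tau$ and with $s_i\asymp1$, gives at most $Cn^j\tau^{d(j+1)/2}$ expected $j$-tuples within reach $\tau$ of $p$. Such combinations have exponent at most $2m/(m+1)$.

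## C Validity and information gain

**Theorem 2 (the worth of $m$ parents).**

*(a) The generator $G_m$ satisfies*
$$\mathbb E[\mathrm{err}]\le Ch,\qquad\mathbb E[1-\mathrm{AUC}]\le Ch^2,$$
$$\mathbb E[1-V]\le Ch\log^dn,\qquad\mathbb E[\mathrm{ER}_{\rm split}]\le Cn^{-1/d}\log^{d+1}n.$$
*If $\Omega$ is convex, then $V=1$.*

*(b) If $N\ge n^\omega$, every $m$-parent interpolator has $\mathbb E[\mathrm{err}]\ge ch$. For all $N\ge n$, the same holds for every $m$-parent interpolator that does not use the majority sample. For $m=d$, these bounds allow any number of parents.*

Copies do not change 1-NN, so the case $m=1$ says that the unaugmented error has order $n^{-1/d}$.

*Proof.* (a) By (S1), every emitted point lies within $Ch$ of $\Omega$. Apply Lemma U at $x\in\Omega$ with $\tau=h/C_1$, noting that $n\tau^{d/\omega}\ge c$. The resulting combination is admissible, since its spread is at most its second moment about $x$. Its cube therefore emits a point. Absorbing the tail beyond $\tau^{3/4}$ into a remainder, we get
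$$\mathbb P(D_1(x)\ge t)\le Ce^{-ct/h}+Ch^2\qquad(x\in\Omega,\ t>0).\tag{S6}$$
This holds even if only synthetic points are counted. For $x'$ in the majority support, (F1) gives
$$\mathbb P(D_0(x')\ge t)\le e^{-cNt^d}\le Ce^{-ct/h}.\tag{S7}$$

Let a minority point $x$ and a majority point $x'$ lie at distances $t$ and $t'$ from $\partial\Omega$. Then $D_0(x)\ge t$ and $D_1(x')\ge t'-Ch$. It follows that:

- an error at $x$ requires $D_1(x)\ge t$;
- an error at $x'$ requires $D_0(x')\ge t'-Ch$;
- $s(x)\le s(x')$ requires $D_1(x)+D_0(x')\ge t+t'-Ch$.

Integrating (S6) and (S7) with (F1) gives the error and ranking bounds.

Next apply (S6) with $t=Ch\log n$, and Markov's inequality. With probability $1-O(h^2)$, the balls of that radius about the emitted points cover half of $\Omega$. There are then at least $c(h\log n)^{-d}$ emitted points. For $b\ge h$, at most $Cbh^{-d}$ of them lie within $b$ of $\partial\Omega$, a fraction at most $Cb\log^dn$.

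Taking $b=Ch$ bounds $1-V$. For the split test, apply the same count to the half sample with $b=C(\log n/n)^{1/d}$. A point of $\Omega$ deeper than $b$ has a withheld minority point within distance $b$ with probability at least $1-1/n$, and then receives a minority vote. The convex case is immediate.

(b) Suppose $N\ge n^\omega$, so that $h=\delta$, and let $p\in\Gamma$. The event of Lemma L forces $D_1(p)\ge c_1\delta$ for every interpolator. Independently of that event, $D_0(p)\le c_1\delta/2$ with probability at least $c$. Apply Lemma B.

Now suppose $N<n^\omega$, so that $h=N^{-1/d}$, and that the interpolator ignores the majority sample. For $p\in\partial\Omega$, the variables $D_0(p)$ and $D_1(p)$ are independent. Each of the events $D_0(p)\le h$ and $D_0(p)\ge3h$ has probability at least $c$. Hence $\mathbb P(|s(p)|\ge h)\ge c$, and Lemma B applies again. ∎

**Proposition 1 (tuned baselines).** *Suppose $f_0$ and $f_1$ extend continuously to $\partial\Omega$ and $f_1/f_0$ is not constant there. There is $\varepsilon_0>0$ with the following property. Over all $k$-nearest-neighbour votes on the real data, with $k\le\varepsilon_0N$, any class weights and any threshold,*
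$$\mathbb E[\min\mathrm{err}]\ge cn^{-1/d},\qquad\mathbb E[\min(1-\mathrm{AUC})]\ge cn^{-2/d}.$$
*The same bounds hold for the unaugmented margin $s$ with any threshold.*

*Proof.* Choose $\gamma>0$ and two boundary patches, of positive measure and at positive distance, such that
$$\frac{f_1(p)}{f_0(p)}\ge(1+\gamma)^d\,\frac{f_1(p')}{f_0(p')}$$
for all $p$ in the first and $p'$ in the second. Put $a=n^{-1/d}$. By Lemma B and integration over pairs, it suffices to show the following for each pair $(p,p')$. With probability at least $c$, all decision functions $F$ in the family simultaneously satisfy
$$|F(p)|+|F(p')|\ge ca.\tag{S8}$$

*The margin.* With probability at least $c$ we have $D_1(p)\le a$, $D_0(p')\le a$ and $D_1(p')\ge3a$. Then $s(p)-s(p')\ge a$, which gives (S8) for every threshold.

*Votes.* A weighted vote increases with the minority count. So every nonconstant rule asks for at least $j$ minority points among the $k$ neighbours, for some $1\le j\le\min(k,n)$. Its decision function is $F=D_{0,l}-D_{1,j}$, where $l=k-j+1$ and $D_{i,j}$ is the distance to the $j$th nearest point of class $i$. This function is 2-Lipschitz. Constant rules have error $1/2$.

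We need a fact about order statistics. Let $T_j$ be the partial sums of independent standard exponentials. For every $\varepsilon>0$, the event $\{|T_j/j-1|\le\varepsilon\text{ for all }j\}$ has positive probability. Indeed, for large $J$ the strong law gives $|T_{J+i}-T_J-i|\le\varepsilon(i+J/2)$ for all $i$, with probability at least $1/2$. Independently, the first $J$ summands lie within $\varepsilon/2$ of one with positive probability. The order statistics of $\ell$ uniforms are distributed as $T_j/T_{\ell+1}$. For large $\ell$ they therefore all equal $(1+O(\varepsilon))j/\ell$ with probability bounded below.

Let $v$ be half the volume of the unit ball. Choose a fixed small $b$ such that $B(p,b)$ and $B(p',b)$ are disjoint, and such that class $i$ gives $B(q,t)$ mass $(1+O(\varepsilon))vf_i(q)t^d$ for $q\in\{p,p'\}$ and $t\le b$. The four class counts in these two balls are within a factor $1\pm\varepsilon$ of their means with probability tending to one. Given the counts, the four samples of distances to the centres are independent, and their distribution functions transform them to uniform samples.

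Hence, for some $\varepsilon_1>0$ and with probability at least $c$,
$$D_{i,j}(q)=(1+O(\varepsilon))\Big(\frac{j}{v\,n_if_i(q)}\Big)^{1/d}\qquad\big(q\in\{p,p'\},\ i\in\{0,1\},\ j\le\varepsilon_1n_i\big),$$
where $n_1=n$ and $n_0=N$. Take $\varepsilon$ small relative to $\gamma$, and then $\varepsilon_0$ small relative to $\varepsilon_1$.

If $j\le\varepsilon_1n$, the ratio $D_{0,l}/D_{1,j}$ at $p$ is at least $1+\gamma/2$ times its value at $p'$. At one of the two points it differs from one by a constant, and there $|F|\ge cD_{1,j}\ge ca$. If $j>\varepsilon_1n$, then $D_{1,j}(p)\ge c\varepsilon_1^{1/d}$ while $D_{0,l}(p)\le C\varepsilon_0^{1/d}$. In both cases (S8) holds.

*Ranking.* Suppose every threshold on a score has balanced error at least $\rho$. Threshold at a $\rho$-quantile of the minority scores. Minority mass at most $\rho$ lies strictly below it, so majority mass at least $\rho$ lies at or above it. Minority mass at least $\rho$ lies at or below it. Thus $1-\mathrm{AUC}\ge\rho^2/2$, and Jensen's inequality finishes the proof. ∎

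## D SMOTE and the validity filter

**Theorem 3 (SMOTE attains the ceiling).** *Let $2\le m\le d$, $K=\lceil\sqrt n\rceil$ and $N\ge n^{(m+1)/2}\delta^{1-m}\log^2n$. Then $m$-parent SMOTE satisfies*
$$\mathbb E[\mathrm{err}]\asymp\delta,\qquad\mathbb E[1-V]=o(\delta),\qquad\mathbb E[\mathrm{ER}_{\rm split}]\to0.$$

*Proof.* We have $\omega<(m+1)/2$, because $\omega_2<3/2$ and every $\omega_m<2$. Hence $N\ge n^\omega$ and $h=\delta$. Theorem 2(b) gives the lower bound.

Put $r=n^{-1/(2d)}$. Let $\mathcal E$ be the event that every minority point has its $K$th minority neighbour at a distance in $[cr,Cr]$. For suitable constants, (F1) and Chernoff bounds give $\mathbb P(\mathcal E^c)\le2ne^{-c\sqrt n}$.

*Minority errors.* Apply Lemma U at $x\in\Omega$ with $\tau=\delta$. By (S3), the parents lie within $Cn^{-1/(2d-m+1)}=o(r)$ of $x$. On $\mathcal E$, each SMOTE draw selects this tuple with probability at least $1/(nK^{m-1})$. Its weights fall within $\delta$ of the required ones with probability at least $c\delta^{m-1}$. All $N-n$ draws miss with probability at most $e^{-c\log^2n}$. So (S6) holds, and the expected minority error is $O(\delta)$.

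*Validity.* On $\mathcal E$, a draw $Z$ lies within $Cr$ of all its parents. If $Z\notin\Omega$, this and (S1) force
$$\phi(X_i)\le Cr\min(1,r/\mu_i)\qquad\text{for every }i.$$
Fix the weights and take $m$ independent minority points. By (F1), the first lies in its layer with probability at most $Cr\min(1,r/\mu_1)$. Given the first, each other point lies in its layer and within $Cr$ of the first with probability at most $Cr^d\min(1,r/\mu_i)$.

There are at most $n^m$ ordered tuples, each drawn with probability at most $C/(nK^{m-1})$. Since $nr^d\le K$,
$$\mathbb P(Z\notin\Omega,\ \mathcal E)\le Cr\;\mathbb E\prod_{i=1}^m\min(1,r/\mu_i)\le Cr^{m+1}\log^{m-1}n.$$
The last step holds because some weight is at least $1/m$, and any $m-1$ of the weights have a bounded joint density. As $\omega<(m+1)/2$, the bound is $o(\delta)$.

*Majority errors.* By (S7), minority-labelled points inside $\Omega$ cause expected majority error $O(\delta)$. The synthetic points are independent of the majority sample. Each invalid point $Z$ therefore captures expected majority mass at most
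$$\int f_0(x')\,e^{-cN|x'-Z|^d}\,dx'\le C/N.$$
The invalid points together contribute at most $C\,\mathbb P(Z\notin\Omega)=o(\delta)$.

*Split test.* Run the generator on the half sample. With probability $1-O(r)$, the seed is deep enough that $B(Z,r)\subset\Omega$. That ball contains a withheld minority point with probability at least $1-e^{-c\sqrt n}$. ∎

**Proposition 2 (filtering removes the gain).** *Let the reference be the training sample, or an independent sample with $\asymp n$ minority and $\asymp N$ majority points. Suppose every point a generator emits has a minority nearest neighbour in the reference. Then $\mathbb E[\mathrm{err}]\ge cn^{-1/d}$. The generator need not interpolate.*

*Proof.* Fix $p\in\partial\Omega$ and put $a=n^{-1/d}$. With probability at least $c$, the ball $\bar B(p,5a)$ contains no real minority point from either sample, while $B(p,a)$ contains a majority point from each. Every point within $2a$ of $p$ then receives a majority vote, so none is emitted. Hence $D_1(p)\ge2a$ and $D_0(p)\le a$. Apply Lemma B. ∎
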